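# Global optimality conditions for deep linear convolutional networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the squared error loss of deep linear networks whose layers are one-dimensional multi-channel convolutions of stride one. Fully connected networks are the case of filter size one, and for them Yun, Sra and Jadbabaie gave a rank test that separates global minima from saddle points. We extend this test to arbitrary depths, filter sizes and numbers of channels. For networks without a bottleneck, we obtain an efficiently checkable condition that, for almost all labels, holds at a critical point exactly when it is a global minimum. The remaining critical points are saddles. There is one explicit family of exceptional architectures, and we prove that the dichotomy fails for all of them. For every architecture, with or without bottlenecks, we give a checkable necessary and sufficient condition for local optimality, again for almost all labels.

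## 1 Introduction

Training a neural network is a nonconvex problem, and for such problems even deciding whether a given point is a local minimum is intractable in general (Murty & Kabadi, 1987). Deep linear networks are the main model in which exact answers are available.

Fully connected linear networks are by now well understood. Baldi & Hornik (1989) and Kawaguchi (2016) showed that their local minima are global. Yun et al. (2018) made this dichotomy checkable: if no hidden layer is narrower than both the input and the output, a critical point is a global minimum when the product of the weights has full rank, and a saddle otherwise. They also gave a test for narrower networks. Later work weakened the assumptions on the data (Zhou & Liang, 2018; Lejay et al., 2026), allowed other losses (Laurent & von Brecht, 2018; Yun et al., 2019; Trager et al., 2020), and identified the strict saddles (Achour et al., 2024).

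Weight sharing changes the picture. Kohn et al. (2022) identified single-channel linear convolutional networks with products of polynomials. For stride one, they showed that a critical point is globally optimal unless the product has a repeated root, and that non-global local minima occur. Kohn et al. (2024) treated larger strides, also with one channel. With several channels the filters are matrix polynomials. These do not commute, can have kernels, and admit many more factorizations. We know of no published classification of the critical points in this setting.

### 1.1 Our contributions

- Theorem 2.1 extends Theorem 2.1 of Yun et al. (2018) to all filter sizes. The rank of the product is replaced by the ranks of its convolution matrices, with a simple-root condition when the product is square. We determine exactly which bottleneck-free architectures obey the resulting dichotomy.
- Theorem 2.2 covers every architecture. For almost all labels, it decides in polynomial time whether a critical point is a local minimum or a saddle, however degenerate the saddle is.
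- As a consequence, one channel more than the input and output have removes all non-global local minima for almost all labels, whatever the depth and filter sizes.

## 2 Global optimality conditions for deep linear convolutional networks

### 2.1 Problem formulation and notation

The network has $N$ layers and channel numbers $d_x=d_0,d_1,\dots,d_N=d_y$. Layer $i$ has filter size $r_i+1\ge1$ and maps a signal $(x_a)$ to $(\sum_{j=0}^{r_i}W_{i,j}x_{a+j})$. We identify it with the real $d_i\times d_{i-1}$ matrix polynomial $W_i(z)=\sum_jW_{i,j}z^j$. Put $t_i=r_1+\dots+r_i$ and $t=t_N$. The end-to-end filter
$$P=\mu(W):=W_N(z)\cdots W_1(z)=P_0+P_1z+\dots+P_tz^t$$
lies in the space $\mathcal P$ of $d_y\times d_x$ matrix polynomials of degree at most $t$.

The columns of $X$ are the input windows of length $t+1$, and the columns of $Y$ are their labels. We minimize
$$L(W):=\tfrac12\big\|[P_0\ \cdots\ P_t]X-Y\big\|_F^2 .$$

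**Assumptions.** We fix $X$ and assume only that $XX^T$ is invertible. "Almost every $Y$" refers to Lebesgue measure.

**Notation.** A *saddle point* is a critical point that is neither a local minimum nor a local maximum. Let $A_i=W_N\cdots W_{i+1}$ and $B_i=W_i\cdots W_1$, with $A_N$ and $B_0$ identity matrices.

We evaluate polynomials on the Riemann sphere using their formal degrees, so that $P(\infty)=P_t$. A *root* of $P$ is a point where its rank falls below its rank over $\mathbb R(z)$. A scalar polynomial whose degree falls short of its formal degree by $\nu$ has a root of multiplicity $\nu$ at $\infty$.

For $n\ge t$, let $T_n(P)$ be the linear map $y\mapsto yP$ from polynomial rows of degree at most $n-t$ to rows of degree at most $n$. Its matrix is the block Toeplitz matrix by which the network acts on inputs of length $n+1$. It factors through every layer, so
$$\operatorname{rank}T_n(P)\le k_n:=\min_i d_i(n+1-t_i),\qquad \operatorname{rank}T_n(P^T)\le k_n':=\min_i d_i(n+1-t+t_i).$$
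We say that $P$ has *maximal ranks* if both are equalities for all $n\ge t$. The architecture has *no bottleneck* if each of these minima is attained at $i=0$ or $i=N$. Layer $i$ is *tight* if $d_i=d_x=d_y$ and $0<t_i<t$.

Let $k=\min_id_i$, and let $p=p_0<\dots<p_s=q$ be the layers of width $k$. Cutting the network at these layers gives
$$P=A_q\,S\,B_p,\qquad S=S_s\cdots S_1,\qquad S_j=W_{p_j}\cdots W_{p_{j-1}+1},$$
where each $S_j$ is $k\times k$, and $S=I$ if $s=0$.

### 2.2 Necessary and sufficient conditions for optimality

**Theorem 2.1.** *Suppose that there is no bottleneck, and let*
$$\mathcal V_1:=\{W:\ P\text{ has maximal ranks and }\det S\text{ has only simple roots}\}.$$
*For every $Y$, all critical points of $L$ in $\mathcal V_1$ are global minima. If no layer is tight, then for almost every $Y$ all critical points outside $\mathcal V_1$ are saddle points. If some layer is tight, then for a nonempty open set of $Y$ there is a local minimum outside $\mathcal V_1$.*

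In this theorem the root condition matters only when $d_x=d_y$, in which case $S=P$.

**Theorem 2.2.** *For an arbitrary architecture, let $\mathcal V_2$ be the set of $W$ such that*

1. *$P$ has maximal ranks,*
2. *each $\det S_j$ has only simple roots,*
3. *$\operatorname{rank}S(z)\ge k-1$ for all $z$ on the Riemann sphere.*

*For almost every $Y$, a critical point $W$ is a local minimum if and only if $W\in\mathcal V_2$ and $\nabla^2L(W)\succeq0$. All other critical points are saddle points.*

**Corollary 2.3.** *Suppose that every hidden width is at least $\max\{d_x,d_y\}$ and exceeds $\min\{d_x,d_y\}$. Then, for almost every $Y$, all local minima are global, and they are exactly the critical points in $\mathcal V_1$.*

Indeed, such an architecture has no bottleneck and no tight layer. Theorem 2.1 also covers narrower networks. For example, widths $(2,3,4)$ have no bottleneck when $r=(1,1)$, although they have one when $r=(5,1)$.

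The conditions can be checked in polynomial time for rational inputs. Both sides of the rank equalities are affine in $n$ for $n\ge(k+1)t$, by (1) below, so only $n\le(k+1)t+1$ needs testing. Simple roots are tested by a greatest common divisor. In a coordinate where $S(\infty)$ is invertible, condition 3 says that the block companion matrix of $S$ has equal minimal and characteristic polynomials.

**Remarks.** If all $r_i=0$, no layer is tight, having no bottleneck means $k=\min\{d_x,d_y\}$, and $\mathcal V_1=\mathcal V_2=\{\operatorname{rank}P=k\}$. Theorem 2.1 then becomes Theorem 2.1 of Yun et al. (2018), except that they describe the excluded null set explicitly. For one channel, the first and last assertions of Theorem 2.1 go back to Kohn et al. (2022). Matrix polynomials whose convolution matrices all have full rank were studied by Van Dooren & Dopico (2018).

In Theorem 2.2, "local" cannot be replaced by "global". Take widths $(1,1,2)$, $r=(1,1)$ and $XX^T=I$, and let $R^*$ be the least squares filter. For $W_1=z-\alpha$, the minimum of $L$ over $W_2$ is a constant plus $\|R^*(\alpha)\|^2/(2(1+\alpha^2+\alpha^4))$. For $R^*$ near $(z^2-1,0)^T$, this has local minima near $\alpha=\pm1$, and their values differ for an open set of $R^*$.

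## 3 Analysis of deep linear convolutional networks

Two ideas come from earlier work. Moving a local minimum inside a fiber of $\mu$ is the method of Laurent & von Brecht (2018). Discarding a null set of data by a dimension count appears in Boumal et al. (2016) and Kohn et al. (2024). The difficulty here is that the natural moves inside a fiber violate the bounds on the filter sizes. We overcome it with Birkhoff factorization, used as in the dressing method of integrable systems.

### 3.1 The relaxed problem and the partial derivatives

Give $\mathcal P$ the inner product $\operatorname{tr}(PXX^TQ^T)$ on coefficient matrices. Then
$$L(W)=\tfrac12\|\mu(W)-R^*\|^2+\text{const},\qquad R^*=YX^T(XX^T)^{-1}.$$
The map $Y\mapsto R^*$ is linear and onto, so we may state genericity in terms of $R^*$.

The image $J(W)$ of the derivative of $\mu$ is spanned by the matrices $A_iMB_{i-1}$ with $\deg M\le r_i$. A point $W$ is critical if and only if $P-R^*\perp J(W)$.

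The loss is convex in each coordinate, so it is constant on a small box around any local maximum. Hence a critical point that is not a local minimum is a saddle.

We regard $W_i$ as a map $V_{i-1}\to V_i$ between the vector bundles $V_i=\mathcal O(t_i)^{d_i}$ on the projective line over $\mathbb R$. For $Q:V_i\to V_j$, we write $T_n(Q):\operatorname{Hom}(V_j,\mathcal O(n))\to\operatorname{Hom}(V_i,\mathcal O(n))$ for composition with $Q$. We use the following standard facts.

- **(F1)** Every vector bundle on the line is a sum of line bundles (Birkhoff–Grothendieck). Also, $\dim\operatorname{Hom}(\mathcal O(a),\mathcal O(b))=(b-a+1)_+$ and $\dim\operatorname{Ext}^1(\mathcal O(a),\mathcal O(b))=(a-b-1)_+$.
- **(F2)** Over a field, a chain of linear maps is a direct sum of intervals, that is, chains of identity maps between lines. The ranks of its partial products determine it up to isomorphism (Gabriel, 1972).
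- **(F3)** If a differentiable family of matrices $T(\tau)$ has constant rank, then $T'(0)$ maps $\ker T(0)$ into $\operatorname{im}T(0)$.

The left kernel of $P$ has a minimal polynomial basis, of degrees $\epsilon_j$ (Forney, 1975), and
$$\dim\ker T_n(P)=\sum_j(n+1-t-\epsilon_j)_+,\qquad \sum_j\epsilon_j\le kt.\tag{1}$$
If $P$ is injective at every point, then $G=\operatorname{coker}P$ is a bundle $\bigoplus_j\mathcal O(a_j)$ with $t\le a_j\le d_yt$, and
$$\ker T_n(P)=\operatorname{Hom}(G,\mathcal O(n)),\qquad\operatorname{coker}T_n(P)=\operatorname{Ext}^1(G,\mathcal O(n)).\tag{2}$$

Real Möbius changes of coordinate and transposition of the network are compatible with $\mu$. Our arguments hold for any inner product on $\mathcal P$, so we use both freely. In particular, we assume that $\infty$ is not a root of the filter under discussion.

For large $n$ we have $k_n=k(n+1-t_q)$. So if $P$ has maximal ranks, then it has rank $k$ over $\mathbb R(z)$, and $T_n(A_q)$ is onto for large $n$. Thus $A_q$ is injective at every point. Likewise $B_p$ is surjective at every point.

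**Proposition 3.1.** *The following hold for any architecture.*

1. *If $P$ is square and $\det P\not\equiv0$ has only simple roots, then $J(W)=\mathcal P$.*
2. *If $P$ is injective at every point, then $\operatorname{codim}J(W)\le\sum_{i,j}(a_i-a_j-1)_+$. Equality holds if $\operatorname{rank}T_n(P)=k_n$ for all $n$.*

*Proof.* A linear functional on $\mathcal P$ sends $Q$ to the coefficient of $z^{-1}$ in $\operatorname{tr}(EQ)$, for a unique $E=\sum_{j=0}^tE_jz^{-j-1}$. If it vanishes on $J(W)$, then
$$B_{i-1}EA_i=\Phi_i+O(z^{-r_i-2})\qquad(z\to\infty)$$
with $\Phi_i$ polynomial. Let $U_i$ be the polynomial part of $B_iEA_i$. Multiplying by $W_i$ on either side gives $U_i=W_i\Phi_i$ and $U_{i-1}=\Phi_iW_i$, and therefore
$$U_NP=PU_0,\qquad PE=U_N+O(z^{-2}).\tag{3}$$
Since $P(\infty)$ is injective, we have the following criterion: if $U_N=P\tilde E$ with $\tilde E$ polynomial, then $E-\tilde E=O(z^{-t-2})$, which forces $E=0$.

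(Part 1) Put $\tilde E=P^{-1}U_N=U_0P^{-1}$. By (F2) there are invertible rational matrices $g_i$ such that each $g_i^{-1}W_ig_{i-1}$ is constant. With $\Gamma_i=g_i'g_i^{-1}$, we get $W_i'=\Gamma_iW_i-W_i\Gamma_{i-1}$ and $P'=\Gamma_NP-P\Gamma_0$. Telescoping gives
$$\sum_i\operatorname{tr}(\Phi_iW_i')=\operatorname{tr}(U_N\Gamma_N)-\operatorname{tr}(U_0\Gamma_0)=\operatorname{tr}(\tilde EP'),$$
so the right side is a polynomial.

At a root $z_0$, let $v$ and $u^T$ span the right and left kernels of $P(z_0)$. The root is simple, so $u^TP'(z_0)v\ne0$ and $\tilde E$ has at most a simple pole. Its residue is killed by $P(z_0)$ on both sides, so it equals $c\,vu^T$. The residue of $\operatorname{tr}(\tilde EP')$ is then $c\,u^TP'(z_0)v$, whence $c=0$. Thus $\tilde E$ is polynomial and $E=0$.

(Part 2) Let $y_j:V_N\to\mathcal O(a_j)$ be the components of the quotient map onto $G$. By (3), the row $y_jU_N$ has degree at most $a_j-t-2$ and annihilates $P$. It therefore lies in $\operatorname{Hom}(G,\mathcal O(a_j-2))$. If all these rows vanish, then $U_N=P\tilde E$ with $\tilde E$ polynomial, so $E=0$. The bound follows from (F1).

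If the ranks equal $k_n$, they are locally constant in $W$. By (F3), $y_j\,\delta P\in\operatorname{im}T_{a_j}(P)$ for all $\delta P\in J(W)$. The map $\mathcal P\to\operatorname{Hom}(V_0,G)$ is onto because $\operatorname{Ext}^1(V_0,V_0)=0$. By (2), these conditions define a subspace of exactly the stated codimension. ∎

### 3.2 Local minima for almost all labels

Let $P^+$ be a rational matrix with $PP^+P=P$. Call $m\ge1$ *admissible* if $\operatorname{im}A_m\subset\operatorname{im}P$ and $\ker P\subset\ker B_{m-1}$ over $\mathbb R(z)$. Then $B_{m-1}P^+A_m$ does not depend on the choice of $P^+$. Call $W$ *inert* if:

- **(I1)** $y\,\delta P\in\operatorname{im}T_n(P)$ for all $n\ge t$, $y\in\ker T_n(P)$ and $\delta P\in J(W)$, and likewise for the transposed network.
- **(I2)** For admissible $m$, all poles of $B_{m-1}P^+A_m:V_m\to V_{m-1}$ are simple, with residues of rank one.

An *inert piece* is a nonempty, relatively open subset of a fiber $\mu^{-1}(P)$ that consists of inert networks.

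Near a root $z_0$, put $\zeta=z-z_0$. Choose holomorphic frames of $V_0$ and $V_N$ in which $P$ has the Smith form $\operatorname{diag}(\zeta^{\nu_1},\dots,\zeta^{\nu_\rho})\oplus0$.

**Proposition 3.2.** *For almost every $R^*$, each local minimum $W$ lies in an inert piece. Moreover, for each root and each admissible $m$, there is a matrix $\Xi_m$ of rank at most one such that*
$$\zeta^{-\nu_a}\,\operatorname{col}_a(B_{m-1})\operatorname{row}_a(A_m)=\nu_a\,\Xi_m/\zeta+\text{holomorphic}\qquad(a\le\rho).\tag{4}$$

*Proof.* We use semialgebraic stratification, dimension theory and Sard's theorem (Bochnak et al., 1998, Chapters 2 and 9).

Partition $\mathcal P$ into finitely many semialgebraic manifolds $Z$. On each, we require that the ranks of all $T_n(P)$ and $T_n(P^T)$ are constant, that the roots vary smoothly, and that their exponents $\nu_a$ are constant. By (1), only finitely many rank sequences occur.

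We can also arrange that $J(W)\supset T_PZ$ whenever $P=\mu(W)\in Z$, where $T_PZ$ is the tangent space. To do so, partition $\mu^{-1}(Z)$ into manifolds, and remove from $Z$ the closure of the critical values of the restrictions of $\mu$. The removed set has smaller dimension, and we repeat the construction on it.

Fix $Z$ and an open ball $\mathcal B$ of parameters with rational center and radius. Consider the pairs $(P,e)$ with $P\in Z$ such that $e\perp J(W')$ for all $W'\in\mathcal B\cap\mu^{-1}(P)$, and $J(W')\ne T_PZ$ for at least one such $W'$. They form a semialgebraic set whose fibers over $Z$ have dimension less than $\operatorname{codim}Z$. Its image under $(P,e)\mapsto P-e$ is therefore null. Exclude these countably many null sets.

Let $W$ be a local minimum, and choose $\mathcal B\ni W$ on which $L\ge L(W)$. Every point $W'$ of $\mathcal U=\mathcal B\cap\mu^{-1}(P)$ is a local minimum, so $P-R^*\perp J(W')$. By the exclusion, $J(W')=T_PZ$ throughout $\mathcal U$. Now (I1) follows from (F3).

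For (4), take a curve $P_\tau$ in $Z$ with velocity $\delta P$, along which the root $z(\tau)$ has velocity $c$. The number $c$ depends linearly on $\delta P$. Multiplication by $P_\tau(z(\tau)+\zeta)$ on vectors modulo $\zeta^{\nu_a}$ has constant rank. Applying (F3) to the $a$-th basis vector gives
$$(\delta P)_{aa}\equiv-c\,\nu_a\zeta^{\nu_a-1}\pmod{\zeta^{\nu_a}}.$$
Taking $\delta P=A_mMB_{m-1}$ for all constant $M$ gives (4) at every point of $\mathcal U$. The matrix $\Xi_m$ is a limit of matrices of rank at most one. Summing (4) over $a$ gives (I2). ∎

The next three propositions are the core of the argument. Their proofs are in Appendix B. In each, $P$ is a filter whose fiber contains an inert piece.

**Proposition 3.3.** *The rank of $P$ over $\mathbb R(z)$ is $k$.*

**Proposition 3.4.** *Suppose that $P$ has rank $d_0$ over $\mathbb R(z)$ and that all hidden widths exceed $d_0$. If $d_N>d_0$, then $P$ has no roots. If $d_N=d_0$, then $\det P$ has only simple roots.*

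**Proposition 3.5.** *If $P$ is injective at every point, then $\operatorname{rank}T_n(P)=k_n$ for all $n\ge t$.*

### 3.3 Proof of Theorem 2.2

**(Only if part)** Let $W$ be a local minimum as in Proposition 3.2. Its Hessian is positive semidefinite, and $P$ has rank $k$ by Proposition 3.3.

Consider one of the subnetworks with products $A_q$, $S_j$ or $B_p$. Suppose it runs from layer $i$ to layer $l$ and has product $Q$. Over $\mathbb R(z)$, the matrix $B_i$ is surjective and $A_l$ is injective. Varying the subnetwork in its own fiber, with the other layers fixed, gives an inert piece for it:

- Property (I2) is inherited because we may take $Q^+=B_iP^+A_l$.
- Property (I1) is vacuous for $S_j$. For $A_q$, it follows by cancelling $B_q$ in $y\,\delta A_q\,B_q=y'A_qB_q$. The case of $B_p$ is the transpose.

Proposition 3.4 now gives condition 2, and shows that $A_q$ and $B_p$ have no roots. Proposition 3.5 gives $\operatorname{rank}T_n(A_q)\ge k_n$. Since $T_n(B_q)$ is injective, $\operatorname{rank}T_n(P)=k_n$. Transposing completes condition 1.

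Suppose condition 3 fails at $z_0$. Then at least two exponents $\nu_a$ are positive, so there is an invertible diagonal matrix $\phi$ with $\sum_a\phi_a\nu_a=0$. In the Smith frames, let $\bar B_m$ consist of the first $k$ columns of $B_m$. Let $C_m$ be $\operatorname{diag}(\zeta^{-\nu_a})$ times the first $k$ rows of $A_m$, so that $C_m\bar B_m=I$.

All $m$ with $p<m\le q$ are admissible, so (4) shows that $\bar B_{m-1}\phi C_m$ is holomorphic for these $m$. Multiplying by $C_{m-1}$, we see that $C_m$ is holomorphic whenever $C_{m-1}$ is. Since $C_p=\bar B_p^{-1}$ is holomorphic, so is $C_q=(S\bar B_p)^{-1}$. This contradicts the singularity of $S(z_0)$.

**(If part)** Fix $W\in\mathcal V_2$. We first find a local normal form for $\mu$. Factors belonging to empty subnetworks are omitted.

By Proposition 3.1, the map $W\mapsto(A_q,S_s,\dots,S_1,B_p)$ is locally a submersion onto a product of manifolds. In this product, each $S_j$ ranges over an open set of all $k\times k$ filters of its degree. Let $g_j$ and $g=g_1\cdots g_s$ be the monic multiples of $\det S_j$ and $\det S$.

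*The map $S\mapsto g$ is a submersion.* By condition 3, the entries of $\operatorname{adj}S$ have no common zero. So every polynomial has the form $\operatorname{tr}(\operatorname{adj}S\cdot Q)$. Replacing $Q$ by its remainder on left division by $S$ changes this trace only by a multiple of $\det S$, which proves the claim. Consequently, the tuples $(S,g_1,\dots,g_s)$ with $g(S)=\prod_jg_j$ form a manifold $\tilde{\mathcal S}$, of the same dimension as the space of all $S$.

*The map $(S_s,\dots,S_1)\mapsto(S,g_1,\dots,g_s)$ is a submersion onto $\tilde{\mathcal S}$.* Suppose that $\delta S=0$ and all $\delta g_j=0$. Write $S=\hat SS_1$ and
$$h=\delta S_1\,S_1^{-1}=-\hat S^{-1}\delta\hat S.$$
At a root $z_0$ of $S_1$, the matrix $h$ has at most a simple pole. Its residue is $vu^T$, where $u^T$ spans the left kernel of $S_1(z_0)$ and $\hat S(z_0)v=0$. Since $\delta g_1=0$, the trace of $h$ is constant, so $u^Tv=0$ and $v\in\operatorname{im}S_1(z_0)$. If $v\ne0$, then $\dim\ker S(z_0)\ge2$, which is excluded. Hence $h$ is constant.

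Subtract the direction $(\delta S_2,\delta S_1)=(-S_2h,hS_1)$ and repeat with $\hat S$. This shows that the kernel has dimension $(s-1)k^2$. That is the difference of the two dimensions, so the map is a submersion.

*The map $(A_q,S,B_p)\mapsto A_qSB_p$ has constant rank.* A kernel vector satisfies $y\,\delta A_q=0$ whenever $yA_q=0$. Since $A_q$ has no roots, $\delta A_q=A_qh$ with $h$ constant, and similarly for $B_p$. So the kernel consists exactly of the constant changes of basis between the factors. The local image is a manifold $\mathcal M\subset\mathcal P$. The polynomial $g$ is determined by $P$, so it extends to a coordinate system $(x,g)$ on $\mathcal M$.

Together, these statements show that $W\mapsto(x,g_1,\dots,g_s)$ is a submersion, and that $L=f(x,g_1\cdots g_s)$, where $f$ is the relaxed loss on $\mathcal M$. It now suffices to show that, for almost every $R^*$, critical points of this reduced function are nondegenerate.

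Partition $\mathcal V_2$ by the number of distinct roots of $g$. Each part is covered by countably many neighborhoods. We may therefore consider only networks near $W$ with the same coincidences among roots.

The roots of each $g_j$ are simple, so they serve as coordinates. We use one complex coordinate for each conjugate pair. Group together the roots $\alpha_1,\dots,\alpha_\nu$ that coincide at $W$. The corresponding factor of $g$ has as coordinates the mean $\alpha_*$ and the sums $\sigma_l=\sum_i(\alpha_i-\alpha_*)^l$ for $2\le l\le\nu$. Let $Z\subset\mathcal M$ be the submanifold on which all these sums vanish. Up to terms of third order, the reduced function is
$$f|_Z+\sum_{\text{groups with }\nu\ge2}\operatorname{Re}\Big(c\sum_i(\alpha_i-\alpha_*)^2\Big),\tag{5}$$
where $c$ represents the derivative of $f$ with respect to that group's $\sigma_2$.

At a critical point, $e=P-R^*$ is normal to $Z$, and each $c$ is a nonzero real-linear function of this normal vector. So some $c$ vanishes only for a null set of $R^*$. For almost every $R^*$, the squared distance from $R^*$ has only nondegenerate critical points on $Z$ (Milnor, 1963, §6). Then the Hessian of (5) is nondegenerate, and it is positive definite whenever it is semidefinite. ∎

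The sets $\mathcal V_1$ and $\mathcal V_2$ are never empty. Near a point where $\mu$ has its largest rank, its image is a manifold, so local minima exist for an open set of $R^*$. Hence maximal ranks occur. Simple roots occur for diagonal networks, and both conditions are Zariski open.

### 3.4 Proof of Theorem 2.1

Let $W\in\mathcal V_1$. If $d_x=d_y$, then $S=P$, and Proposition 3.1.1 gives $J(W)=\mathcal P$.

If $d_x<d_y$, the absence of a bottleneck for large $n$ gives $k=d_x$ and $t_q=0$. So $P$ is injective at every point, and every $T_n(P)$ has full rank. By (2), the $a_j$ differ by at most one. Proposition 3.1.2 again gives $J(W)=\mathcal P$. The case $d_x>d_y$ is the transpose. Thus a critical point in $\mathcal V_1$ has $P=R^*$ and is a global minimum.

If no layer is tight, at most one $S_j$ has positive formal degree. Then $\mathcal V_2=\mathcal V_1$, and the second assertion follows from Theorem 2.2.

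If some layer is tight, two of the $S_j$ have positive formal degree. Take diagonal $k\times k$ filters, padded with zeros, whose diagonal entries have full degree and real roots. Let all roots be distinct, except for one root shared by the first diagonal entries of those two $S_j$. Then $W\in\mathcal V_2\setminus\mathcal V_1$, and (5) has a single group, which is real.

For $P\in Z$ and a small normal vector $e$ with $c>0$, put $R^*=P-e$. The Hessian of (5) is then positive definite, so there is a local minimum with product $P$. It lies outside $\mathcal V_1$. By the tubular neighborhood theorem, these $R^*$ fill an open set. ∎

**Discussion and future work.** We have not described the exceptional null set of labels. With a bottleneck or a tight layer, our test recognizes local minima but does not compare their values. The proofs use the splitting of vector bundles on the line, so convolutions in two or more dimensions will need other tools. Larger strides are also left open.

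## A Deferred lemmas

The first lemma turns a perturbation of arbitrary degree into one that respects the filter sizes.

**Lemma A.1.** *Let $\tilde W(\tau)$ be a chain of real polynomial matrices of any degrees, polynomial in a real vector $\tau$, with $\tilde W(0)=W$. Suppose that, over $\mathbb R(z)$ and for small $\tau$, the ranks of all partial products and the subspaces $\ker\tilde B_i$ and $\operatorname{im}\tilde A_i$ do not depend on $\tau$.*

*Then, for arbitrarily large discs, there are networks $W(\tau)$ of the given architecture such that, on the disc and for small $\tau$,*
$$W_i(\tau)=H_i^+\,\tilde W_i(\tau)\,(H_{i-1}^+)^{-1}.$$
*The matrices $H_i^+$ are holomorphic and invertible on the disc, analytic in $\tau$, and equal to $I$ at $\tau=0$. We can take $H_N^+=I$, and also $H_0^+=I$ if $\tilde P(\tau)\equiv P$.*

*Proof.* By (F2), for each small $\tau$ there is an isomorphism $H:W\to\tilde W(\tau)$ over $\mathbb R(z)$. In an interval decomposition of $W$, the intervals reaching layer $N$ form a direct summand isomorphic to the chain $(\operatorname{im}A_i)$. Since $H_N$ preserves each $\operatorname{im}A_i$, it induces an automorphism of this summand. Extend it by the identity and divide $H$ by it. This makes $H_N=I$.

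Similarly, the intervals starting at layer $0$ form the summand $(\operatorname{im}B_i)$. Since $H_0$ preserves each $\ker B_i$, it induces an automorphism of this summand. If $\tilde P=P$, then $PH_0=P$, so this automorphism is the identity at layer $N$. Dividing again makes $H_0=I$.

The equations $\tilde W_iH_{i-1}=H_iW_i$, with these end conditions, form a solvable linear system over $\mathbb R(z)$. Its rank does not depend on $\tau$, because composition with an isomorphism identifies the homogeneous solution spaces. Cramer's rule, applied with a maximal minor that is nonzero at $\tau=0$, gives a solution rational in $(z,\tau)$ with $H_i(z,0)=I$. Choose a large circle avoiding the zeros of the denominators at $\tau=0$.

Consider the Banach algebra of real Laurent series that converge absolutely on this circle. Let $H^+$ involve only nonnegative powers, and let $H^--I$ involve only negative powers. The map $(H^+,H^-)\mapsto(H^+)^{-1}H^-$ has invertible derivative at $(I,I)$. The inverse function theorem gives factorizations $H_i=(H_i^+)^{-1}H_i^-$, analytic in $\tau$ and trivial when $H_i=I$. On the circle,
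$$H_i^+\tilde W_i(H_{i-1}^+)^{-1}=H_i^-W_i(H_{i-1}^-)^{-1}.$$
The left side is holomorphic inside. The right side is holomorphic outside and is $O(z^{r_i})$. By Liouville's theorem, they define a real polynomial of degree at most $r_i$. ∎

To verify the hypotheses, we use bases of the modules $\mathbb R[z]^{d_i}$ that begin with bases of the direct summands $\ker A_i$. In these bases,
$$W_i=\begin{bmatrix}\kappa_i&*\\0&\lambda_i\end{bmatrix},\qquad\lambda_i\text{ injective over }\mathbb R(z).\tag{6}$$
For any chain of this form, the kernel of a partial product is the kernel of the corresponding product of the $\kappa_i$.

**Lemma A.2.** *Let $K\subset\mathbb R[z]^{d_x}$ be the kernel of $P$, and suppose that $B_lK\ne0$. Given a finite set in $\mathbb C$, there are networks arbitrarily near $W$ in its fiber for which the vectors of $B_lK$ have no common zero in that set.*

*Proof.* In (6), choose the basis of $K$ adapted to the flag $\ker B_1\subset\dots\subset\ker B_N$. Replace each $\kappa_i(z)$ by $\kappa_i(z+\tau)$. This preserves every $A_i$, every $\ker B_i$, and all ranks. The restriction of $B_l$ to $K$ becomes $(\kappa_l\cdots\kappa_1)(z+\tau)$, which is nonzero at each of the given points for small $\tau\ne0$. Apply Lemma A.1. ∎

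## B Deferred proofs

Throughout, $\mathcal U$ is an inert piece in the fiber of $P$.

### B.1 Proof of Proposition 3.3

Suppose that $P$ has rank $\rho<k$, and let $K\ne0$ be its polynomial kernel. Let $m$ be the first index with $B_mK=0$, and choose $W\in\mathcal U$ to maximize $m$. By Lemma A.2, we may assume that the vectors of $B_{m-1}K$ have no common zero at a root of $P$.

By (I1), $A_mMB_{m-1}x\in P\,\mathbb R[z]^{d_x}$ for all constant $M$ and all $x\in K$. Hence $hA_m$ has columns in $P\,\mathbb R[z]^{d_x}$ for every entry $h$ of a vector in $B_{m-1}K$.

It follows that near every point of the sphere, $A_m=PC$ with $C$ holomorphic. At a root, we divide by an $h$ that does not vanish there. At any other point, $P$ has locally constant rank, and its image contains the columns of $A_m$ by continuity.

Since $B_mK=0$, the local maps $B_mC$ agree on overlaps. They define an endomorphism of $V_m$, that is, a constant matrix $\Pi$. It has rank at most $\rho<d_m$ and satisfies $A_m\Pi=A_m$. So $A_mu=0$ for some constant vector $u\neq0$.

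Choose a constant row $\varphi$ with $\varphi B_{m-1}K\ne0$. Replacing $W_m$ by $W_m+\varepsilon u\varphi$ preserves $P$ and makes $B_mK\ne0$. This contradicts the maximality of $m$. ∎

### B.2 Proof of Proposition 3.4

Write $d=d_0$. Call a root *bad* if $d_N>d$, or if $d_N=d$ and it is a multiple root of $\det P$. Suppose that bad roots exist.

Let $m$ be the first index for which $B_m$ fails to be injective at some bad root. Choose $W\in\mathcal U$ to maximize $m$, and then to minimize the number of bad roots at which $B_m$ fails to be injective. Let $z_0$ be one of them. Injectivity is an open condition. We therefore reach a contradiction if we find networks in the fiber, arbitrarily near $W$, with $B_m(z_0)$ injective.

**Step 1: $m$ is admissible.** This is clear if $d_N=d$. Otherwise, suppose that $yP=0$ and $yA_m\ne0$ for a polynomial row $y$. By the transpose of Lemma A.2, some nearby point of $\mathcal U$ has such a $y$ with $(yA_m)(z_0)\ne0$.

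Take $v\ne0$ with $P(z_0)v=0$. Since $B_{m-1}(z_0)$ is still injective, $(yA_mMB_{m-1})(z_0)v\ne0$ for some constant $M$. But by (I1), $yA_mMB_{m-1}$ is a polynomial row times $P$, a contradiction.

**Step 2: the poles.** For $i\le m$, put $C_i=P^+A_i$. Then $A_i=PC_i$, $C_iB_i=I$ and $C_{i-1}=C_iW_i$. The poles of $C_m$ lie among the roots of $P$.

All these poles are simple, with residues of rank one. At a bad root this follows from (I2), because $B_{m-1}$ is injective there. At the other roots it already holds for $P^{-1}$. Therefore
$$\mathcal T:=C_m\mathbb R[z]^{d_m}/\mathbb R[z]^d\cong\bigoplus_\pi\mathbb R[z]/(\pi)$$
for distinct irreducible real polynomials $\pi$.

We have $m<N$, and hence $d_m>d$. If $d_N>d$, this follows from Step 1. If $d_N=d$ and $m=N$, then $\det P$ would be a constant times the product of the $\pi$, and would have no multiple root.

Let $\Xi$ be the residue of $C_m$ at $z_0$. If $B_m(z_0)v=0$, then $C_mB_m=I$ gives $v=\Xi B_m'(z_0)v$. So $z_0$ is a root of some $\pi$, and $\ker B_m(z_0)$ is a line $\mathbb Cv$.

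**Step 3: a family of corrections.** For each $\pi$, let $j\le m$ be the first index for which $C_j$ has a pole at the roots of $\pi$. Choose a real constant vector $u$ such that $C_ju$ has a pole there. Choose a real polynomial $h$ that is prime to $\pi$, is divisible by all the other $\pi$, and makes $hC_{j-1}$ polynomial. Add to $W_j$ the matrix
$$u\,\varphi_\pi\,hC_{j-1},$$
where $\varphi_\pi$ is a row of $d$ real polynomials of degree less than $\deg\pi$. Let $\tau$ collect the coefficients of all the $\varphi_\pi$, and let $\tilde W(\tau)$ be the resulting chain.

To first order, $B_m$ changes by $\sum_\pi W_m\cdots W_{j+1}u\varphi_\pi h$. This has two consequences.

- The first-order change of $C_m\tilde B_m$ is $\sum_\pi C_ju\varphi_\pi h$. Its class in $\mathcal T^d$ is a bijective linear function of $\tau$.
- The first-order change of $\tilde B_m(z_0)v$ lies in a fixed complex line $\ell$, since only one $\pi$ contributes at $z_0$.

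The perturbation of $W_j$ vanishes on $\ker A_{j-1}$. It thus preserves the form (6) and the blocks $\kappa_i$, and hence all ranks for small $\tau$. Also $\ker\tilde B_i=0$ for all $i$, $\operatorname{im}\tilde A_i=\operatorname{im}P$ for $i\le m$, and $\tilde A_i=A_i$ for $i\ge m$. Lemma A.1 gives networks $W(\tau)$, for a disc containing all roots of $P$.

**Step 4: returning to the fiber.** Since $\dim(\operatorname{im}B_m(z_0)+\ell)\le d<d_m$, there is a real constant matrix $M$ with
$$MB_{m-1}(z_0)v\notin\operatorname{im}B_m(z_0)+\ell.\tag{7}$$
Add $\varepsilon M$ to layer $m$ of $W(\tau)$. On the disc, the product of the first $m$ layers is now $H_m^+\hat B(H_0^+)^{-1}$, where
$$\hat B=\tilde B_m(\tau)+\varepsilon(H_m^+)^{-1}MH_{m-1}^+\tilde B_{m-1}(\tau).$$
The full product is $PQ$, with $Q=C_m\hat B(H_0^+)^{-1}$.

The polar parts of $C_m\hat B$ define an analytic function of $(\tau,\varepsilon)$ with values in $\mathcal T^d$. It vanishes at the origin, and its $\tau$-derivative there is bijective. By the implicit function theorem, it vanishes along a curve $\tau(\varepsilon)=O(\varepsilon)$.

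Along this curve, the rational matrix $Q$ has no poles in the disc. It has none outside, including at $\infty$, because $PQ\in\mathcal P$ and $P$ is injective there. So $Q$ is a real constant matrix, and it tends to $I$ as $\varepsilon\to0$. Multiplying the first layer on the right by $Q^{-1}$ gives networks in the fiber that tend to $W$.

Finally,
$$\hat B(z_0)v=\varepsilon\big(MB_{m-1}(z_0)v+w\big)+O(\varepsilon^2)\quad\text{for some }w\in\ell.$$
By (7), $\hat B(z_0)$ is injective for small $\varepsilon\ne0$. This is the required contradiction. ∎

### B.3 Proof of Proposition 3.5

Each $B_i$ is injective at every point. So the quotients $F_i=\operatorname{coker}B_i$ form a chain of vector bundles, with maps $f_i:F_{i-1}\to F_i$, where $F_0=0$ and $F_N=G$. The summands of $F_i$ have degree at least $t_i$, and $V_i$ is the fiber product $V_N\times_GF_i$.

Any analytic deformation of this chain with $G$ fixed comes from a deformation of $W$ in its fiber. To see this, put $V_i(\tau)=V_N\times_GF_i(\tau)$. Since $H^1(V_i(-t_i))=H^1(\mathcal O^{d_i})=0$, cohomology and base change extends the standard frame of $V_i(-t_i)$ to small $\tau$. In these frames, the maps $V_{i-1}(\tau)\to V_i(\tau)$ form a network near $W$ with product $P$.

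Call $n$ *deficient* if $T_n(P)$ is neither injective nor onto. There are finitely many such $n$, and only they need attention. For each, let $m(n)<N$ be the largest $m$ with $\ker T_n(P)=\ker T_n(A_m)$. By (2), this equality says that every map $G\to\mathcal O(n)$ vanishes on the image of $F_m$.

The numbers $m(n)$ cannot increase under small moves in the fiber. We shrink $\mathcal U$ so that all of them are constant. Fix a deficient $n$ and put $m=m(n)$.

**Step 1.** We claim that, for any $W\in\mathcal U$, the space $\operatorname{Hom}(V_m,\mathcal O(n))$ is spanned by the rows
$$y\hat A_{m+1}M,\qquad y\in\ker T_n(P),\quad\deg M\le r_{m+1},\tag{8}$$
where $\hat W$ ranges over the points of $\mathcal U$ with $\hat A_m=A_m$ and $\hat B_m=B_m$.

Split each $F_i$ into line bundles. A *path from layer $i$* is a choice of summands $\Lambda_i,\dots,\Lambda_N$ of $F_i,\dots,F_N$ with nondecreasing degrees, all at most $n$.

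There is a path from layer $m+1$, because $yf_N\cdots f_{m+2}\ne0$ for some $y:G\to\mathcal O(n)$. There is no path from layer $m$. Otherwise $yf_N\cdots f_{m+1}$ would be a nonzero polynomial in $y$ and the maps $f_i$, and a small perturbation of these maps would lower $m(n)$.

Fix a path $\Lambda_{m+1},\dots,\Lambda_N$. Each component $F_m\to\Lambda_i$ of the composite maps is zero, since there is no path from layer $m$. For $i\ge m+2$, add $\varepsilon_i\gamma_i$ to $f_i$, where $\gamma_i:\Lambda_{i-1}\to\Lambda_i$ is arbitrary. This leaves $F_m\to G$ unchanged, and so gives networks $\hat W$ as in (8).

The projection $\hat V_{m+1}\to\operatorname{coker}f_{m+1}$ has as its kernel a quotient of $V_m$, and $\operatorname{Ext}^1(V_m,\cdot)$ vanishes on such quotients. So every map $\psi:V_m\to\Lambda_{m+1}$, viewed as a map to $\operatorname{coker}f_{m+1}$, lifts to some $M$. Thus (8) includes
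$$y\,(f_N+\varepsilon_N\gamma_N)\cdots(f_{m+2}+\varepsilon_{m+2}\gamma_{m+2})\,\psi$$
for all small $\varepsilon_i$. Its span contains the top coefficient $y\gamma_N\cdots\gamma_{m+2}\psi$. Here $y|_{\Lambda_N}$, the $\gamma_i$, and the entries of $\psi$ are arbitrary polynomials with nonnegative degree bounds that sum to $n-t_m$. Such products span $\operatorname{Hom}(V_m,\mathcal O(n))$, which proves the claim.

Applying (I1) at each $\hat W$ now gives
$$\operatorname{im}T_n(B_{m(n)})=\operatorname{im}T_n(P)\quad\text{for all }W\in\mathcal U\text{ and all deficient }n.\tag{9}$$

**Step 2.** Let $W\in\mathcal U$, and let $W^\varepsilon$ be obtained by adding $\varepsilon M$ to layer $m+1$. We show that $T_{n'}(P^\varepsilon)$ has constant rank for every $n'$ and small $\varepsilon$. Only finitely many $n'$ matter, since $P^\varepsilon$ remains injective at every point.

The rank cannot drop, and it cannot rise unless $n'$ is deficient. For deficient $n'$ there are two cases.

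- If $m+1\le m(n')$, then $A_{m(n')}$ is unchanged, so the new kernel contains the old one.
- If $m+1>m(n')$, then $B_{m(n')}$ is unchanged, so by (9) the new image lies in the old one.

In both cases the rank does not rise.

By (2), the linear system $\Pi P^\varepsilon=0$ for $\Pi:V_N\to G$ therefore has constant rank. The quotient map extends to an analytic family of solutions, and these identify $\operatorname{coker}P^\varepsilon$ with $G$. So the quotient chain of $W^\varepsilon$ is isomorphic to that of a point of $\mathcal U$.

Since $m(n)$ is constant on $\mathcal U$, we get $\ker T_n(A_m^\varepsilon)=\ker T_n(P^\varepsilon)$. Hence $T_n(A_m^\varepsilon)$ has constant rank. By (F3), $yA_{m+1}M\in\operatorname{im}T_n(A_m)$ for all $y\in\ker T_n(P)$.

This holds at every point of $\mathcal U$ and for every $M$, so Step 1 shows that $T_n(A_m)$ is onto. It has the same kernel as $T_n(P)$. Therefore
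$$\operatorname{rank}T_n(P)=d_m(n+1-t_m)\ge k_n,$$
and equality follows. ∎
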